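\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\rI}{\mathrm I}
\newcommand{\rE}{\mathrm E}
\newcommand{\rU}{\mathrm U}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\bd}{\boldsymbol}

\title{The Exact Price of Heterogeneity in Conditional Independence Testing with External and Unlabeled Data under Isotropic Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CRT* procedure of Zhang, Chen and Leng tests conditional independence using an internal cohort, an external cohort and a large unlabeled sample, whose $s$-sparse regression vectors are close in $\ell_1$. We determine, with exact constants, the largest local power that any valid test can obtain from these data. We assume standard Gaussian covariates of dimension $p=n^{\nu+o(1)}$, $\nu>1$, and evaluate power at Gaussian-noise alternatives with $n^{o(1)}$ active predictor coefficients. Under the null, the law of the response given the covariates is arbitrary. When $\sqrt n\ll s\log p\ll n$, and under a growth condition on the unlabeled sample size, the optimal noncentrality results from two soft-thresholding steps. Each cohort's signal is reduced by its unused heterogeneity allowance times the Ingster--Donoho--Jin detection boundary, and the norm of what remains is reduced by a charge for the finite unlabeled sample. We also obtain the envelope for $s\log p=O(\sqrt n)$ and construct tests attaining both. Finally, for homogeneous alternatives with abundant unlabeled data and $s\log p\gg\sqrt n$, validity conditional on responses and covariates multiplies the price of heterogeneity by an explicit factor, which is $\sqrt2$ for $\nu\le2$.
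\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real random variables and let $Z\in\R^p$. We consider the conditional independence (CI) problem
\[
H_0:X\ind Y\mid Z\qquad\text{versus}\qquad H_1:X\not\!\ind Y\mid Z .
\]
The conditional randomization test (CRT) solves it when the law of $X\mid Z$ is known \cite{CFJL}, and an estimate from unlabeled data can replace that law \cite{BWBS}. Zhang, Chen and Leng \cite{ZCL} allow the unlabeled data to come from another population and add an external labeled cohort to raise power. We ask how much power is available in their setting to any procedure.

\subsection{Idealized Data Fusion}

In \cite{ZCL}, $X$ follows an $s$-sparse linear model in every sample. The coefficient vector of each labeled cohort lies within $\ell_1$ distance $h$ of that of the unlabeled data, as in \cite{LCL}. With labeled samples of order $n$ and $N$ unlabeled observations, their CRT* is asymptotically valid when $h=o(1/n)$ and $N\gg n^2s\log p$.

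Let $\theta_\rI$ and $\theta_\rE$ be the standardized local signals of the internal and external cohorts. The best convex combination of distilled statistics \cite{LKJR} in CRT* has noncentrality $(w_1\theta_\rI^2+w_2\theta_\rE^2)^{1/2}$, where $w_1,w_2$ are the hold-out fractions. Thus an external signal always helps, and none of $h$, $s$, $p$ or $N$ enters the power.

\subsection{Data Fusion under Non-Negligible Heterogeneity}

For larger $h$ or smaller $N$, many covariates can affect both $X$ and $Y$, too weakly to be detected, and together imitate a conditional association. The power of a valid test then depends on the largest association that can be hidden in this way. For $M<p$, put
\begin{equation}\label{eq:Lambda}
\Lambda_M=\begin{cases}\sqrt{\log(p/M)},&p\le M^2,\\[2pt] \sqrt{2\log p}-\sqrt{\log M},&p>M^2.\end{cases}
\end{equation}
This is the Ingster--Donoho--Jin boundary \cite{Ing,DJ}: the amplitude at which $\sqrt M$ nonzero means become detectable among $p$ unit-variance normal observations.

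\subsection{The Power Envelope}

Suppose that $Z\sim\cN(0,I_p)$, that $\sqrt n\ll s\log p\ll n$, and that $N/n\to\infty$ with $N$ polynomially smaller than $p$. Consider a Gaussian-noise alternative at which the three samples share a coefficient vector with $n^{o(1)}$ nonzero entries. Under the conditions of Section~\ref{sec:model}, the best limiting power at level $\alpha$ is $\Phi(\xi^*-z_{1-\alpha})$, where
\begin{equation}\label{eq:intro}
\xi^*=\lim\left(\sqrt{(\theta_\rI-h_\rI\Lambda_n)_+^2+(\theta_\rE-h_\rE\Lambda_n)_+^2}-\frac{s\Lambda_N^2}{2\sqrt N}\right)_+
\end{equation}
and $h_\rI,h_\rE$ are the heterogeneity allowances of the two cohorts. Table~\ref{tab} gives examples. Our contributions are as follows.
\begin{itemize}
\item \emph{A bound for all tests.} Theorem~\ref{thm:lower} shows that \eqref{eq:intro} cannot be exceeded. It also covers heterogeneous alternatives, any polynomial $N\gg s^2\log^2p$, and the range $s\log p=O(\sqrt n)$, where the formula changes.
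\item \emph{Attainment with no model for the response.} Theorem~\ref{thm:upper} attains the bound with a test that is valid for arbitrary $Y\mid Z$ and unknown sub-Gaussian noise in $X$.
\item \emph{The cost of conditioning.} The ideal CRT is valid given the responses and covariates. When $N\gg s^2\log^2p$, Theorem~\ref{thm:cond} shows that keeping this guarantee replaces $\Lambda_n$ in \eqref{eq:intro} by the strictly larger $\sqrt{2\log(p/n)}$.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{cccccc}
\toprule
$h_\rI\Lambda_n$&$h_\rE\Lambda_n$&$s\Lambda_N^2/(2\sqrt N)$&All tests&No external cohort&Conditionally valid\\
\midrule
0&0&0&0.995&0.912&0.995\\
1.5&1.5&0&0.683&0.442&0.344\\
1.5&3&0&0.442&0.442&0.222\\
0&0&3&0.344&0.050&not determined\\
\bottomrule
\end{tabular}
\caption{Best limiting power in the setting of \eqref{eq:intro}, computed from the theorems with $\theta_\rI=\theta_\rE=3$, $\alpha=0.05$ and $p\le n^2$. The first three columns are limits.}\label{tab}
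\end{table}

\subsection{Related Work}

For one regression coefficient and a single sample, Cai and Guo \cite{CG}, Javanmard and Montanari \cite{JM}, and Bradic, Fan and Zhu \cite{BFZ} identify the rate $n^{-1/2}+s\log p/n$. Xie and Huang \cite{XH} treat general loadings. The device of imitating an effect by sparse confounding on a random support comes from this literature, and \cite{BFZ} already applies it at individual alternatives.

The two closest results each concern one of the terms subtracted in \eqref{eq:intro}. With homogeneous unlabeled data, Chen and Zhang \cite{CZ} attain the rate $n^{-1/2}+s\log p/\sqrt{nN}$ and give a lower bound of order $n^{-1/2}$. Under an $\ell_1$ bound on nuisance coefficients, Armstrong, Koles\'ar and Kwon \cite{AKK} derive near-optimal bias-aware intervals for a fixed design, together with optimal rates. These papers do not give the constants in \eqref{eq:intro} or treat the fusion of cohorts. The attaining test in Theorem~\ref{thm:cond} is the construction of \cite{AKK}, with the roles of $X$ and $Y$ exchanged. Our results show that a random design permits strictly more power.

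Envelopes of the form $\Phi(\text{distance}-z_{1-\alpha})$ are classical for convex Gaussian problems; see \cite{Don} and, recently, \cite{Fre}. Our null is neither convex nor Gaussian, and the work lies in identifying the convex set that replaces it in the limit. For the lower bound we adapt the truncated second-moment method of sparse detection \cite{Ing,ITV}. For the upper bound we use a Lipschitz relative of higher criticism \cite{DJ}, which Talagrand's transport inequality \cite{Tal} lets us analyze for an arbitrary response.

Section~\ref{sec:main} states the results and Section~\ref{sec:conc} discusses their scope. All proofs are in the Supplementary Materials below.

\section{The Power Envelope of Data Fusion}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm and take positive parts of vectors coordinatewise. Fix $\alpha\in(0,1/2)$.

\subsection{Model and Conditions}\label{sec:model}

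There are three independent i.i.d.\ samples, indexed by $c\in\{\rI,\rE,\rU\}$, of sizes $n_\rI=n$, $n_\rE$ and $n_\rU=N$. We observe $(X,Y,Z)$ in the first two and $(X,Z)$ in the third. In sample $c$,
\[
X=Z^\top\beta_c+\epsilon_c,\qquad Z\sim\cN(0,I_p),\qquad \epsilon_c\ind Z,\qquad \E e^{x\epsilon_c}\le e^{Kx^2/2}\quad(x\in\R),
\]
for a fixed $K\ge1$. The coefficients satisfy
\begin{equation}\label{eq:class}
\max_c\|\beta_c\|_0\le s,\qquad \|\beta_c-\beta_\rU\|_1\le h_c\quad(c=\rI,\rE).
\end{equation}
Set $\kappa=1$ if the three noise laws must coincide, as in the main model of \cite{ZCL}, and $\kappa=0$ if they may differ. The null $\mathcal P_0$ consists of all such laws with $X\ind Y\mid Z$ in both labeled cohorts. A sequence of tests $\phi_n$ is \emph{valid} if $\limsup_n\sup_{P\in\mathcal P_0}\E_P\phi_n\le\alpha$.

Under the alternative $P_1$, the noise is $\cN(0,1)$, and the coefficients $\beta_c^\circ$ satisfy \eqref{eq:class} and have $n^{o(1)}$ nonzero entries. The responses are
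\[
Y=\theta_cX/\sqrt{n_c}+\bar g_c(Z)+\epsilon_y,\qquad \epsilon_y\sim\cN(0,1),\quad \epsilon_y\ind(X,Z).
\]
Here $\theta=(\theta_\rI,\theta_\rE)\in[0,\infty)^2$ is fixed and the functions $\bar g_c$ are arbitrary. Put $g_c(Z)=\bar g_c(Z)+\theta_cZ^\top\beta^\circ_c/\sqrt{n_c}$. We impose three conditions.
\begin{enumerate}
\item[(A1)] $n_\rE\asymp n$, $N/n\to\infty$, $s\log p=o(n)$, $\log p/\log n\to\nu\in(1,\infty)$, and $\log N/\log n\to\nu_N\in[1,\infty)$.
\item[(A2)] Either $s\log p=o(\sqrt N)$, in which case we set $r=0$, or $\nu_N<\nu$ and $s\Lambda_N^2/(2\sqrt N)\to r\in(0,\infty]$.
\item[(A3)] For $c=\rI,\rE$, the following limits exist in $[0,\infty]$:
\[
H_c=\lim\big(h_c-\|\beta_c^\circ-\beta_\rU^\circ\|_1\big)\Lambda_n,\qquad S_c=\lim\frac{s\Lambda_n^2}{2\sqrt{n_c}} .
\]
\end{enumerate}
The two $S_c$ are both infinite or both finite, and in the second case $r=0$. Write $H=(H_\rI,H_\rE)$ and define $\xi^*\ge0$ by
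\begin{align}
\text{(a) }S_c=\infty:\quad&\xi^*=\big(|(\theta-H)_+|-r\big)_+;\label{eq:xia}\\
\text{(b) }S_c<\infty:\quad&(\xi^*)^2=\sum_{c=\rI,\rE}\ \min_{\substack{0\le x\le1\\2S_cx\le H_c}}\Big\{\big(\theta_c-2S_cx\sqrt{1-x^2}\big)_+^2+2\kappa S_c^2x^4\Big\}.\label{eq:xib}
\end{align}
In case (b), let $x_c$ denote a minimizer.

\subsection{Heterogeneity Limits Power}

\begin{theorem}\label{thm:lower}
Under (A1)--(A3), every valid sequence of tests satisfies
\[
\limsup_n\E_{P_1}\phi_n\le\Phi(\xi^*-z_{1-\alpha}).
\]
This holds even if validity is required only for nulls in which all noises are Gaussian and $\E(Y\mid Z)-g_c(Z)$ is an $s$-sparse linear function.
\end{theorem}

For $\kappa=1$, these nulls satisfy the design and noise models of \cite{ZCL}, with exact CI in the external cohort. The theorem therefore limits every refinement of CRT* that is valid under \eqref{eq:class}, whatever its statistic, sample split or resampling scheme.

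\subsection{A Screened Test Attains the Limit}

If $\xi^*=0$, the constant test $\alpha$ attains the bound. Suppose that $\xi^*>0$, and define weights by
\[
\text{(a)}\ \ v=\frac{(\theta-H)_+}{|(\theta-H)_+|},\ \ u=0;\qquad
\text{(b)}\ \ v_c=\frac{(\theta_c-2S_cx_c\sqrt{1-x_c^2})_+}{\xi^*},\ \ u_c=\frac{\sqrt2\,\kappa S_cx_c^2}{\xi^*}.
\]
In both cases $|v|^2+|u|^2=1$. Put $B=v^\top\theta-\xi^*$.

A \emph{pilot} consists of functions $\widehat g_\rI,\widehat g_\rE$ and three vectors $\widehat\beta_c$ supported on a common set $\widehat J$ of size at most $n^{1/4}$, all independent of the data. It is \emph{accurate} if, under $P_1$ and with probability tending to one, all the quantities $n_c|\widehat\beta_c-\beta_c^\circ|^2$ and $n\E_Z(\widehat g_c-g_c)^2$ are at most $n^{o(1)}$.

The deterministic pilot $(g_c,\beta_c^\circ)$ is always accurate. If each $\bar g_c$ is linear with $n^{o(1)}$ nonzero coefficients, no knowledge of the regressions is needed. Fit the Lasso on a held-out fraction $1/\log n$ of each sample and keep the largest $\lfloor n^{1/4}/3\rfloor$ entries of each fit. This pilot is accurate by the standard Lasso bounds \cite{BRT,RWY}, and the hold-out changes none of the limits.

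Given constants $\omega,\eta,\delta>0$, the test has four steps.

\smallskip\noindent\textbf{Step 1: Residuals.} Let $q$ clip its argument to $[-\log n,\log n]$ and then round it toward zero to a multiple of $1/N$. In the labeled samples set
\[
R_i^c=\big(q(X_i-Z_i^\top\widehat\beta_c),\ q(Y_i-\widehat g_c(Z_i))\big)^\top .
\]
In the unlabeled sample, $R_i^\rU$ consists of the first entry only. Define
\[
\widehat\Xi_c=\frac1{n_c}\sum_iR_i^c(R_i^c)^\top,\qquad V^c=\frac1{\sqrt{n_c}}\sum_iZ_i(R_i^c)^\top\widehat\Xi_c^{-1/2}.
\]
Let $V=[V^\rI,V^\rE,V^\rU]\in\R^{p\times5}$, with rows $V_j$.

\smallskip\noindent\textbf{Step 2: Screening for confounding.} Let $\mathcal M=\{n\}$ if $r=0$ and $\mathcal M=\{n,N\}$ otherwise. For $M\in\mathcal M$ put
\[
\tau_M=\min\{2\Lambda_M,\sqrt{2\log p}\},\qquad D_M(V)=\Big\{\sum_j(|V_j|-\tau_M)_+^2\Big\}^{1/2}.
\]
Let $D_M^0=\{\E D_M(G)^2\}^{1/2}$, where $G\in\R^{p\times 5}$ is standard Gaussian. Accept $H_0$ unless all of the following hold:
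\begin{enumerate}
\item[(i)] $(h_c-\|\widehat\beta_c-\widehat\beta_\rU\|_1)\Lambda_n\le H_c+\eta$ for $c=\rI,\rE$;
\item[(ii)] $\|\widehat\Xi_c-I\|_{\rm op}\le1/\log n$ for all three samples;
\item[(iii)] $\max_j|V_j|\le n^{\delta/4}$, and $D_M(V)\le D_M^0+n^{\delta/4}$ for $M\in\mathcal M$.
\end{enumerate}

\noindent\textbf{Step 3: Fusion.} Compute
\[
T=\sum_{c=\rI,\rE}\frac1{\sqrt{n_c}}\sum_i\Big\{v_cR^c_{i1}R^c_{i2}-\frac{u_c}{\sqrt2}\big((R^c_{i1})^2-\widehat\Xi_\rU\big)\Big\}.
\]
Let $\widehat\sigma^2$ be the sum, over the two cohorts, of the sample variances of the terms in braces.

\smallskip\noindent\textbf{Step 4: Decision.} Reject if $T>B+\omega+z_{1-\alpha}\max(1,\widehat\sigma)$.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and $\xi^*>0$. For every $\omega>0$ there are $\eta,\delta>0$ such that this test is valid for every pilot. If the pilot is accurate, its power at $P_1$ tends to $\Phi(\xi^*-\omega-z_{1-\alpha})$.
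\end{theorem}

Letting $\omega$ decrease to zero slowly shows that $\Phi(\xi^*-z_{1-\alpha})$ is the exact power envelope. The test depends on the target signal $\theta$ and on the limits in (A2)--(A3), much as the weight of CRT* depends on the relative signal strength. Both theorems hold, with the same proofs, when the external cohort is deleted. They have four consequences.
\begin{enumerate}
\item The conditions $h=o(1/n)$ and $N\gg n^2s\log p$ give $H=0$ and $r=0$, so $\xi^*=|\theta|$. There, the noncentrality of CRT* can be improved only by removing its hold-out fractions.
\item In case (a), the optimal weights on the standardized statistics are proportional to $(\theta_c-H_c)_+$, rather than to $\theta_c$. If $\theta_\rE\le H_\rE$, the external cohort does not raise the envelope, even though it carries a signal.
\item The charge $r$ is paid once for the two cohorts. Each can be powerless alone while the pair has nontrivial power.
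\item In case (b) with $\kappa=0$ and $S_c>0$, cohort $c$ loses $H_c\{1-H_c^2/(4S_c^2)\}^{1/2}$ from its signal if $H_c\le\sqrt2S_c$, and loses $S_c$ otherwise. The $\ell_1$ bound thus stops reducing the loss exactly at $H_c=\sqrt2S_c$. With $\kappa=1$, confounding also shows in the variance of $X$, and $\xi^*>0$ for every $\theta\ne0$.
\end{enumerate}

\subsection{Conditioning Costs Power}

Let $(\bd Y,\bd Z)$ collect the responses and covariates of both labeled cohorts. Call $\phi_n$ \emph{conditionally valid} if $\E(\phi_n\mid\bd Y,\bd Z)\le\alpha+o(1)$, uniformly over values of $(\bd Y,\bd Z)$ and over coefficients satisfying \eqref{eq:class}. This is required only under the null with $\cN(0,1)$ noise in $X$. The expectation is over the labeled vectors $\bd X^c\sim\cN(\bd Z^c\beta_c,I)$ and the unlabeled sample.

\begin{theorem}\label{thm:cond}
Assume (A1)--(A3), case (a), $r=0$, and $\beta^\circ_\rI=\beta^\circ_\rE=\beta^\circ_\rU$. The supremum of $\limsup_n\E_{P_1}\phi_n$ over conditionally valid tests is
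\[
\Phi\big(|(\theta-\varrho H)_+|-z_{1-\alpha}\big),\qquad
\varrho=\lim\frac{\sqrt{2\log(p/n)}}{\Lambda_n}=\begin{cases}\sqrt2,&\nu\le2,\\[2pt] \dfrac{\sqrt{2(\nu-1)}}{\sqrt{2\nu}-1},&\nu>2.\end{cases}
\]
\end{theorem}

We have $\varrho>1$ for every $\nu$. If $H_c<\theta_c\le\varrho H_c$ in both cohorts, every conditionally valid test has limiting power at most $\alpha$. The envelope for all valid tests at the same alternative is arbitrarily close to one when $|\theta-H|$ is large. The reason is that a conditional guarantee must cover coefficients placed on the covariates that happen to correlate most with the observed response.

\section{Conclusion}\label{sec:conc}

For isotropic Gaussian covariates, we have found the exact local power available from internal, external and heterogeneous unlabeled data. The envelope is pointwise, at alternatives with $n^{o(1)}$ active predictor coefficients. It bounds the worst-case power over any larger class of alternatives, but we do not claim that it equals that worst case. We have not treated general covariance matrices, or the range in which $\nu_N\ge\nu$ and $s\log p$ is not $o(\sqrt N)$. The screened test is an asymptotic construction, and we make no claim about its finite-sample performance.

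\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Write $\tau=\sqrt{2\log p}$. Since $\sqrt{x-y}+\sqrt y\le\sqrt{2x}$, for $M\in\mathcal M$ we have
\begin{equation}\label{eq:facts}
\Lambda_M\asymp\sqrt{\log n},\qquad \tau-\Lambda_M\ge\sqrt{\log M},\qquad 2\Lambda_M\le\tau\iff p\le M^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that several kinds of sparse dependence can be hidden at once. Suppose that sample $c$ consists of $n_c$ independent jointly Gaussian pairs $(Z,R)$, where $Z\in\R^p$ and $R$, of dimension at most two, are each standard normal. Under $Q$ they are independent.

There are at most three \emph{types} $t$. Type $t$ has a scale $M_t\in\mathcal M$, a vector $\mu_t=(\mu_{t,c})_c$, and $k_t$ groups of $\lfloor p/(4k_t)\rfloor$ coordinates. All groups are disjoint. The random set $J$ contains one coordinate from each group, chosen uniformly and independently. Under $P_J$, in sample $c$, $\operatorname{Cov}(Z_j,R)=\mu_{t,c}/\sqrt{n_c}$ if $j\in J$ has type $t$, and $\operatorname{Cov}(Z_j,R)=0$ if $j\notin J$.

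\begin{lemma}\label{lem:hide}
Suppose that, for each type, $k_t\le\sqrt{M_t}$, $k_t\log n=o(n)$, and $|\mu_t|/\Lambda_{M_t}\to\lambda\in(0,1)$. Then $d_{\rm TV}(\E_JP_J,Q)\to0$.
\end{lemma}

\begin{proof}
\emph{Truncation.} For $j$ of type $t$ define
\[
U_j=\sum_cn_c^{-1/2}\sum_iZ_{ij}\,\mu_{t,c}^\top R_i .
\]
For a set $O$ of coordinates, let $\mathcal G_O$ be the event that $U_j\le\tau|\mu_t|$ for each $j\in O$, where $t$ is the type of $j$.

A standard normal pair $(z,z')$ with correlation $\rho$ has $\E e^{x\rho zz'}=\{(1-x\rho^2)^2-x^2\rho^2\}^{-1/2}$ for small $\rho$. Hence, for $j\in J$ and bounded $x$,
\[
\log\E_{P_J}e^{xU_j}=(x+x^2/2)|\mu_t|^2+o(1).
\]
Chernoff's bound with $x=\tau/|\mu_t|-1$, together with \eqref{eq:facts}, gives
\[
P_J(U_j>\tau|\mu_t|)\le e^{-(\tau-|\mu_t|)^2/2+o(1)}=o(M_t^{-1/2}).
\]
Thus $P_J(\mathcal G_J)\to1$. With $L_J=dP_J/dQ$ and $\bar L=\E_J[L_J1_{\mathcal G_J}]$, we have $\E_Q\bar L\to1$. It suffices to show that $\limsup\E_Q\bar L^2\le1$.

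\emph{Reduction to the overlap.} Let $J'$ be an independent copy of $J$ and let $O=J\cap J'$. Condition under $Q$ on all the $R$'s and on the columns of $Z$ in $O$. Then $L_J$ and $L_{J'}$ are independent. Each has conditional mean $L_O$, the likelihood ratio of the conditioning variables. Therefore
\[
\E_Q[L_JL_{J'}1_{\mathcal G_J}1_{\mathcal G_{J'}}]\le\E_Q[L_O^21_{\mathcal G_O}].
\]

\emph{A Gaussian integral.} For one observation let $A=\operatorname{Cov}(Z_O,R)$ and let $\ell_A$ be its likelihood ratio. Let $C$ have rows $y_jA_j$, with $y_j\in[0,1]$. Write $\mathsf A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ and define $\mathsf C$ likewise. Since $\|A\|_F=o(1)$ uniformly in $O$,
\begin{align*}
\log\E_Q[\ell_A^2e^{-Z_O^\top CR}]&=-\log\det(I+\mathsf A)-\tfrac12\log\det\{2(I+\mathsf A)^{-1}-I+\mathsf C\}\\
&=\tfrac12\|2A-C\|_F^2-\|A\|_F^2+O(\|A\|_F^3).
\end{align*}
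For $j$ of type $t$ take $y_j=y_t:=(2-\tau/\Lambda_{M_t})_+$. Bound $1_{\mathcal G_O}$ by $\exp\sum_{j\in O}y_t(\tau|\mu_t|-U_j)$ and multiply over observations. This gives
\[
\E_Q[L_O^21_{\mathcal G_O}]\le\prod_{j\in O}e^{f_t(|\mu_t|)+o(\log n)},\qquad f_t(x)=y_t\tau x+\{(2-y_t)^2/2-1\}x^2,
\]
with errors uniform in $O$.

In both branches of \eqref{eq:Lambda}, $f_t(\Lambda_{M_t})=\log(p/M_t)$. The derivative $f_t'$ is affine, is nonnegative at zero, and equals $2\min(\Lambda_{M_t},\tau-\Lambda_{M_t})\asymp\sqrt{\log n}$ at $\Lambda_{M_t}$. So $f_t(|\mu_t|)\le\log(p/M_t)-c_0\log n$ for some $c_0>0$ and all large $n$.

Each group meets $O$ independently, with probability at most $8k_t/p$. Hence
\[
\E_Q\bar L^2\le\exp\Big\{\sum_t\frac{8k_t^2}{p}\cdot\frac p{M_t}\,n^{-c_0+o(1)}\Big\}\to1.\qedhere
\]
\end{proof}

\noindent\textbf{The null family.} Put $\widetilde X=X-Z^\top\beta_c^\circ$ and $\widetilde Y=Y-g_c(Z)$. Under $P_1$ these variables are independent of $Z$. In a labeled cohort their covariance is $I+n_c^{-1/2}\left(\begin{smallmatrix}0&\theta_c\\\theta_c&0\end{smallmatrix}\right)+O(1/n)$. Consider the nulls
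\[
\widetilde X=Z^\top\tb_c+\cN(0,\sigma_c^2),\qquad \widetilde Y=Z^\top\gamma_c+\cN(0,1-|\gamma_c|^2),
\]
with independent noises. Take $\sigma_c^2=1-|\tb_\rU|^2$ if $\kappa=1$, and $\sigma_c^2=1-|\tb_c|^2$ if $\kappa=0$.

The vectors are supported on a random set $J$ as above, whose groups avoid the union $J^\circ$ of the supports of the $\beta_c^\circ$. Their nonzero entries are as follows.
\begin{itemize}
\item Type $c\in\{\rI,\rE\}$ has scale $n$ and $(\tb_{cj},\gamma_{cj})=(a_c,b_c)/\sqrt{n_c}$.
\item Type $\rU$ has scale $N$, $\tb_{\rI j}=\tb_{\rE j}=\tb_{\rU j}=a_\rU/\sqrt N$, and $\gamma_{cj}=v_ca_\rU/\sqrt{n_c}$ for a unit vector $v$.
\end{itemize}
In the unlabeled sample $\widetilde X$ has variance one. In cohort $c$ the covariance of $(\widetilde X,\widetilde Y)$ is
\[
\Xi_c=I+\frac1{\sqrt{n_c}}\begin{pmatrix}\kappa e_c&m_c\\m_c&0\end{pmatrix},\qquad
m_c=\frac{k_ca_cb_c}{\sqrt{n_c}}+\frac{v_ck_\rU a_\rU^2}{\sqrt N},\qquad e_c=\frac{k_ca_c^2}{\sqrt{n_c}} .
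\]
It does not depend on $J$. In the choices below $m_c$ and $e_c$ converge, so $\Xi_c\to I$. We apply Lemma~\ref{lem:hide} to $R=\Xi_c^{-1/2}(\widetilde X,\widetilde Y)^\top$, for which $|\mu_c|^2\sim a_c^2+b_c^2$ and, since $N/n\to\infty$, $|\mu_\rU|^2\sim2a_\rU^2$.

The lemma shows that a valid test has limiting rejection probability at most $\alpha$ under the law in which $(\widetilde X,\widetilde Y)\sim\cN(0,\Xi_c)$ is independent of $Z$. That law differs from $P_1$ only in two $2\times2$ covariance matrices. Local asymptotic normality and the Neyman--Pearson lemma give
\begin{equation}\label{eq:NP}
\limsup\E_{P_1}\phi_n\le\Phi(\xi-z_{1-\alpha}),\qquad \xi^2=\lim\sum_{c=\rI,\rE}\{(\theta_c-m_c)^2+\kappa e_c^2/2\}.
\end{equation}
It remains to choose the parameters. Fix $\lambda\in(0,1)$.

\smallskip\noindent\textbf{Case (a).} Since $s\log n/\sqrt n\to\infty$, we can take $k_\rI=k_\rE=k$ with
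\begin{equation}\label{eq:k}
\sqrt n/\log n\ll k\le\sqrt n,\qquad k=o(s).
\end{equation}
Put
\[
\ell_c=\min\{h_c-\|\beta_c^\circ-\beta_\rU^\circ\|_1,\ \theta_c/\Lambda_n\},\qquad a_c=\ell_c\sqrt{n_c}/k,\qquad b_c=\lambda\Lambda_n .
\]
Then $a_c=o(\Lambda_n)$ and $e_c=\sqrt{n_c}\,\ell_c^2/k\to0$.

Let $r'=\min\{r,|(\theta-H)_+|\}$. If $r'=0$, omit type $\rU$. Otherwise take
\[
v=\frac{(\theta-H)_+}{|(\theta-H)_+|},\qquad a_\rU=\frac{\lambda\Lambda_N}{\sqrt2},\qquad k_\rU=\Big\lfloor\frac{2\lambda r'\sqrt N}{\Lambda_N^2}\Big\rfloor\le(\lambda+o(1))s .
\]
For large $n$ all supports have size at most $s$, and $\|\tb_c-\tb_\rU\|_1=\ell_c$. So \eqref{eq:class} and the hypotheses of Lemma~\ref{lem:hide} hold. Moreover $m_c\to\lambda\min(H_c,\theta_c)+\lambda^3r'v_c$. Letting $\lambda\uparrow1$ in \eqref{eq:NP} gives \eqref{eq:xia}.

\smallskip\noindent\textbf{Case (b).} Omit type $\rU$, and omit type $c$ if $S_cx_c=0$. Otherwise take
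\[
k_c=s-|J^\circ|\sim s,\qquad (a_c,b_c)=\lambda\Lambda_n\big(x_c,\sqrt{1-x_c^2}\big).
\]
Then $k_c\le\sqrt n$ for large $n$. Also $\Lambda_n\|\tb_c\|_1\to2\lambda S_cx_c<H_c$, so \eqref{eq:class} holds. Finally, $m_c\to2\lambda^2S_cx_c\sqrt{1-x_c^2}$ and $e_c\to2\lambda^2S_cx_c^2$. Letting $\lambda\uparrow1$ gives \eqref{eq:xib}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma reduces the marginal covariances to a Gaussian sequence model, whatever the dependence between $R$ and $Z$.

\begin{lemma}\label{lem:couple}
Let $(Z_i,R_i)_{i\le m}$ be i.i.d., with $Z_i\sim\cN(0,I_p)$. Suppose that $R_i$ takes at most $L$ values, all of norm at most $C$. On an enlarged probability space,
\[
\frac1{\sqrt m}\sum_iZ_iR_i^\top=\frac1{\sqrt m}\sum_iG_iR_i^\top+\sqrt m\,\E[ZR^\top]+\Delta,\qquad \E\|\Delta\|_F^2\le2C^2\log L,
\]
where the $G_i$ are i.i.d.\ $\cN(0,I_p)$ and independent of $(R_i)_{i\le m}$.
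\end{lemma}

\begin{proof}
Talagrand's inequality \cite{Tal} states that $W_2^2(\pi,\cN(0,I_p))\le2\,\mathrm{KL}(\pi\,\|\,\cN(0,I_p))$ for every law $\pi$. The law of $Z$ given $R=y$ has density at most $1/\PP(R=y)$ relative to $\cN(0,I_p)$. Coupling optimally for each $y$ produces a standard Gaussian $G\ind R$ with
\[
\E|Z-G|^2\le2\sum_y\PP(R=y)\log\frac1{\PP(R=y)}\le2\log L .
\]
Do this independently for each $i$. Since $\E[GR^\top]=0$, the matrix $\Delta$ is the centered, normalized sum of the i.i.d.\ matrices $(Z_i-G_i)R_i^\top$. The bound follows.
\end{proof}

\begin{lemma}\label{lem:detect}
Let $M\in\mathcal M$ and $\eta>0$. For every $\mu\in\R^{p\times5}$, $\operatorname{Var}D_M(G+\mu)\le1$. For each sufficiently small $\delta>0$ and all large $n$, every $\mu$ with at least $\sqrt M\,n^{-\delta}$ rows of norm at least $(1+\eta/2)\Lambda_M$ satisfies
\[
\E D_M(G+\mu)\ge D_M^0+n^{\delta/2}.
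\]
\end{lemma}

\begin{proof}
The function $D_M$ is the distance to a product of balls, so it is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives the variance bound.

Let $\psi(x)=\E(|G_1+x|-\tau_M)_+^2$, where $G_1$ is a row of $G$. This function is convex and radial, hence nondecreasing in $|x|$. Since $\tau_M-\Lambda_M\asymp\sqrt{\log n}$, we may decrease $\eta$ so that $(1+\eta/2)\Lambda_M\le\tau_M$. Put $W=\max(1,M^2/p)$. In both branches of \eqref{eq:Lambda},
\[
pe^{-\tau_M^2/2}=W,\qquad \sqrt M\,e^{-(\tau_M-\Lambda_M)^2/2}=\sqrt W .
\]
The chi-square tail gives $\psi(0)\le e^{-\tau_M^2/2}n^{o(1)}$, so $D_M^0\le\sqrt W\,n^{o(1)}$. If $|x|\ge(1+\eta/2)\Lambda_M$, then
\[
\psi(x)\ge1-\Phi\big(\tau_M+1-(1+\eta/2)\Lambda_M\big)\ge2n^{\delta_0}e^{-(\tau_M-\Lambda_M)^2/2}\ge2\psi(0)
\]
for some $\delta_0>0$ and all large $n$. For $\delta\le\delta_0/3$, summing over rows yields
\[
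\E D_M(G+\mu)^2\ge(D_M^0)^2+\sqrt W\,n^{2\delta}\ge(D_M^0+2n^{\delta/2})^2 .
\]
The variance bound completes the proof.
\end{proof}

We choose $\eta\in(0,1)$ below, and then take $\delta\le1/4$ as in Lemma~\ref{lem:detect}. Condition on the pilot. We may assume (i), since otherwise the test never rejects. All error terms in the validity argument are uniform over nulls and pilots.

\smallskip\noindent\textbf{Reduction to a sequence model.} Now write $\tb_c=\beta_c-\widehat\beta_c$, $\widetilde X=Z^\top\tb_c+\epsilon_c$ and $\widetilde Y=Y-\widehat g_c(Z)$.

If some $|\tb_c|>2$, then $|\widetilde X|$ is stochastically larger than $|\cN(0,4)|$. So $\E q(\widetilde X)^2\ge4-o(1)$, and (ii) fails with probability tending to one by Chebyshev's inequality. Assume therefore that all $|\tb_c|\le2$. Then $\widetilde X$ is uniformly sub-Gaussian. As $N$ is polynomial in $n$, for large $n$ we have
\begin{equation}\label{eq:round}
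\|q(\widetilde X)-\widetilde X\|_{L^2}\le2/N .
\end{equation}

Put $a_c=\sqrt{n_c}\,\tb_c$ and $b_c=\sqrt{n_c}\,\E[Zq(\widetilde Y)]$. Let $\mu=[a_\rI,b_\rI,a_\rE,b_\rE,a_\rU]\in\R^{p\times5}$, with rows $\mu_j$. Bessel's inequality and \eqref{eq:round} give $|\sqrt{n_c}\,\E[Zq(\widetilde X)]-a_c|=o(1)$. Apply Lemma~\ref{lem:couple} in each sample, with $C^2=2\log^2n$ and $\log L=O(\log n)$. On the event (ii),
\begin{equation}\label{eq:seq}
V=G+\mu\operatorname{diag}\big(\widehat\Xi_\rI^{-1/2},\widehat\Xi_\rE^{-1/2},\widehat\Xi_\rU^{-1/2}\big)+\Delta',\qquad \|\Delta'\|_F=O_\PP(\log^{3/2}n).
\end{equation}
Here $G$ is standard Gaussian conditionally on all the $R_i^c$. The block-diagonal factor is a function of the $R_i^c$ and changes row norms by a factor $1+o(1)$.

Apply Lemma~\ref{lem:detect} conditionally on the $R_i^c$, and use the Lipschitz property of $D_M$ and the bound $\max_j|G_j|=O_\PP(\sqrt{\log n})$. It follows that screening is passed with probability $o(1)$ unless
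\begin{equation}\label{eq:tame}
\max_j|\mu_j|\le2n^{\delta/4},\qquad \#\{j:|\mu_j|>(1+\eta)\Lambda_M\}\le\sqrt M\,n^{-\delta}\quad(M\in\mathcal M).
\end{equation}
It therefore suffices to consider nulls satisfying \eqref{eq:tame}.

\smallskip\noindent\textbf{The remaining bias.} Define $m_c=\tb_c^\top b_c$ and $e_c=\sqrt{n_c}\,|\tb_c|^2$. We claim that
\begin{equation}\label{eq:bias}
\sum_{c=\rI,\rE}\big(v_cm_c-u_ce_c/\sqrt2\big)\le B+C_0\eta+o(1),
\end{equation}
where $C_0$ depends only on $\theta$ and the limits in (A2)--(A3).

Put $\Lambda'=(1+\eta)\Lambda_n$ and $J=\widehat J\cup\{j:|\mu_j|>\Lambda'\}$. Then $|J|\le2n^{1/2-\delta}$, so
\begin{equation}\label{eq:exc}
n^{-1/2}\sum_{j\in J}(|\mu_j|+|\mu_j|^2)=O(n^{-\delta/2}).
\end{equation}
The pilot vanishes off $J$. By \eqref{eq:class}, \eqref{eq:exc} and (i),
\begin{equation}\label{eq:l1}
\sum_{j\notin J}|\tb_{cj}-\tb_{\rU j}|\le h_c-\|\widehat\beta_c-\widehat\beta_\rU\|_1+O(n^{-\delta/2})\le\frac{H_c+\eta+o(1)}{\Lambda_n}.
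\end{equation}

\emph{Case (a).} Since $\xi^*>0$, $r$ is finite, and $H_c$ is finite whenever $v_c>0$. Also $B=r+\sum_{c:v_c>0}v_cH_c$. Decompose
\[
\sum_cv_cm_c=\sum_cv_c\sum_j(\tb_{cj}-\tb_{\rU j})b_{cj}+\frac1{\sqrt N}\sum_ja_{\rU j}(v_\rI b_{\rI j}+v_\rE b_{\rE j}).
\]
By \eqref{eq:exc} and \eqref{eq:l1}, the first inner sum is at most $(1+\eta)(H_c+\eta)+o(1)$.

In the last sum each term is at most $|\mu_j|^2/2$, because $|v|=1$. At most $s+n^{1/4}$ terms are nonzero. Using \eqref{eq:tame} with $M=\max\mathcal M$, this part is at most
\[
\frac{(s+n^{1/4})(1+\eta)^2\Lambda_M^2}{2\sqrt N}+2n^{-\delta/2}=(1+\eta)^2r+o(1).
\]
This proves \eqref{eq:bias} in case (a).

\emph{Case (b).} Let $f(x)=x\sqrt{1-x^2}$, which is concave on $[0,1]$ with slope at most one. Define
\[
F_c(e)=\max\{2S_cf(x):0\le x\le1,\ 2S_cx^2\le e,\ 2S_cx\le H_c\}.
\]
If $S_c=0$, this function is zero. Otherwise it equals $\sqrt{e(2S_c-e)}$ up to $e=\min\{S_c,H_c^2/(2S_c)\}$ and is constant afterwards. So $F_c$ is concave, and the set
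\[
\mathcal C=\{(m,\kappa e/\sqrt2):e_c\ge0,\ m_c\le F_c(e_c)\text{ for }c=\rI,\rE\}\subset\R^4
\]
is closed and convex. By \eqref{eq:xib}, the projection of $(\theta,0)$ onto $\mathcal C$ is $(\theta-\xi^*v,\xi^*u)$. Since $\kappa u=u$, the projection inequality gives
\begin{equation}\label{eq:proj}
v^\top m-u^\top e/\sqrt2\le B\qquad\text{whenever }e_c\ge0\text{ and }m_c\le F_c(e_c).
\end{equation}

For the null under consideration, at most $s$ of the numbers $|a_{cj}|/\Lambda'$, $j\notin J$, are nonzero, and all lie in $[0,1]$. Let $\bar x$ be their sum divided by $s$. Off $J$ we have $a_{cj}^2+b_{cj}^2\le\Lambda'^2$. Jensen's inequality and \eqref{eq:exc} therefore give, for large $n$,
\[
m_c\le2(1+\eta)^2S_cf(\bar x)+o(1),\qquad e_c\ge\frac{s\Lambda'^2\bar x^2}{\sqrt{n_c}}\ge2S_c\bar x^2 .
\]
Also $\sum_{j\notin J}|\tb_{\rU j}|\le s\Lambda'/\sqrt N=o(1/\Lambda_n)$, so \eqref{eq:l1} yields $2S_c\bar x\le H_c+2\eta$. The slope bound on $f$ now gives
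\[
m_c\le(1+\eta)^2\{F_c(e_c)+2\eta\}+o(1).
\]
Since $F_c\le S_c$, \eqref{eq:proj} proves \eqref{eq:bias}.

\smallskip\noindent\textbf{Type-I error.} Choose $\eta$ with $C_0\eta\le\omega/2$. Under the null, $\epsilon_c$ has mean zero and is independent of $(Y,Z)$. By \eqref{eq:round},
\[
\sqrt{n_c}\,\E[R^c_{i1}R^c_{i2}]=m_c+o(1).
\]
If $u\ne0$, we are in case (b) and the noise variances are equal. There, \eqref{eq:tame} gives $\sqrt n\,|\tb_\rU|^2=O(n/N)$. Bounded fourth moments give $\widehat\Xi_\rU-\E\widehat\Xi_\rU=O_\PP(N^{-1/2})$. Hence
\[
\sqrt{n_c}\,\{\E(R^c_{i1})^2-\widehat\Xi_\rU\}=e_c+o_\PP(1).
\]
In all cases, \eqref{eq:bias} shows that $T\le T_0+B+\omega/2+o_\PP(1)$. Here $T_0$ is a sum of independent centered terms bounded by $O(\log^2n/\sqrt n)$, and $\widehat\sigma^2-\operatorname{Var}T_0=o_\PP(1)$.

Use Chebyshev's inequality if $\operatorname{Var}T_0\le n^{-1/4}$, and the Berry--Esseen theorem otherwise. In either case the rejection probability is at most $\alpha+o(1)$.

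\smallskip\noindent\textbf{Power.} Work under $P_1$ with an accurate pilot. The representation \eqref{eq:seq} did not use the null. The variable $Y^\circ=Y-g_c(Z)$ is Gaussian and independent of $Z$, and $q(\widetilde Y)$ differs from its clipped version by at most $|\widehat g_c-g_c|+1/N$. Bessel's inequality thus gives $\|\mu\|_F\le n^{o(1)}$.

Also $R_i^c$ is within $n^{-1/2+o(1)}$ of $(\epsilon_c,Y^\circ)$ in $L^2$, and similarly in the unlabeled sample. So (ii) holds with probability tending to one. The same is true of (iii), by \eqref{eq:seq} and the variance bound in Lemma~\ref{lem:detect}. Condition (i) holds because $\|\tb_c\|_1\le n^{-3/8+o(1)}$.

Next, $\E[\widetilde X\widetilde Y]=\theta_c/\sqrt{n_c}+O(n^{-1+o(1)})$. The inequality $(|y|-t/2)_+\le y^2/(2t)$ gives
\[
\E|q(\widetilde Y)-\widetilde Y|\le\frac1N+\E\big(|Y^\circ|-\tfrac12\log n\big)_++\frac{\E(\widehat g_c-g_c)^2}{2\log n}\le n^{-1+o(1)} .
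\]
With \eqref{eq:round}, this shows that $\sqrt{n_c}\,\E[R^c_{i1}R^c_{i2}]\to\theta_c$. Moreover $\sqrt{n_c}\{\E(R^c_{i1})^2-\widehat\Xi_\rU\}=o_\PP(1)$, and the variance of a summand in cohort $c$ tends to $v_c^2+u_c^2$. Thus $T\Rightarrow\cN(v^\top\theta,1)$ and $\widehat\sigma\to1$ in probability. Since $v^\top\theta-B=\xi^*$, the power is as stated.\qed

\subsection{Proof of Theorem~\ref{thm:cond}}

Write $\beta^\circ$ for the common coefficient vector. Let $y_c$ be the unit vector in the direction of $\bd Y^c-g_c(\bd Z^c)$, or zero if that vector vanishes, and let $\zeta_c=(\bd Z^c)^\top y_c$. Under $P_1$, $y_c$ is independent of $\bd Z^c$, so $\zeta_c\sim\cN(0,I_p)$.

For $m\in\R^2$, let $Q_m$ be the law that agrees with $P_1$ on $(\bd Y,\bd Z)$ and on the unlabeled sample, and has
\[
\bd X^c-\bd Z^c\beta^\circ\mid\bd Y,\bd Z\ \sim\ \cN(m_cy_c,I)
\]
independently in the two cohorts. Under $P_1$ the conditional mean is $(\theta_c+o_\PP(1))y_c$ and the conditional covariance is $(1+O(1/n))I$. Hence $d_{\rm TV}(P_1,Q_\theta)\to0$.

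\smallskip\noindent\textbf{The bound.} Fix $\eta>0$ with $1+2\eta<\nu$, take $k$ as in \eqref{eq:k}, and put
\[
\lambda=\sqrt{2\log(p/n^{1+2\eta})},\qquad \ell_c=\min(h_c,\theta_c/\lambda),\qquad L=\lceil kn^\eta\rceil .
\]
The number of $j$ outside the support of $\beta^\circ$ with $\zeta_{cj}\in[\lambda,\lambda+1]$ is binomial, with mean $n^{1+2\eta-o(1)}$. With probability tending to one it exceeds $kL$.

Split the first $kL$ such indices into $k$ equal groups and choose one index uniformly from each. Let $\tb_c$ equal $\ell_c/k$ on the chosen indices and zero elsewhere. On the exceptional event put $\tb_c=0$. Take $\beta_c=\beta^\circ+\tb_c$ and $\beta_\rU=\beta^\circ$, and draw $\bd X^c$ from the corresponding conditional null. These coefficients satisfy \eqref{eq:class}. By conditional validity, the rejection probability under the resulting mixture is at most $\alpha+o(1)$.

Rotate cohort $c$ by an orthogonal matrix that depends only on $y_c$ and has first row $y_c^\top$. The first entry of the rotated vector $\bd X^c-\bd Z^c\beta^\circ$ is $\cN(\zeta_c^\top\tb_c,1)$, and $\zeta_c^\top\tb_c\in[\lambda\ell_c,(\lambda+1)\ell_c]$. Replacing its mean by $\lambda\ell_c$ costs at most $\ell_c=o(1)$ in total variation.

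Given $\bd Y^c-g_c(\bd Z^c)$, $\zeta_c$ and $\tb_c$, the other $n_c-1$ rows are i.i.d.\ from a regression with standard Gaussian design and coefficient $\tb_c$. Compare their mixture with the law under which the response is $\cN(0,1+\ell_c^2/k)$ and independent of the design. Let $\tb_c'$ be an independent draw from the same groups. Gaussian integration shows that the second moment of the likelihood ratio is
\[
\E\Big(1-\frac{\tb_c^\top\tb_c'}{1+\ell_c^2/k}\Big)^{-(n_c-1)}\le\E e^{2n_c\tb_c^\top\tb_c'}\le\Big(1+\frac{e^{2n_c\ell_c^2/k^2}}{L}\Big)^k\to1,
\]
because $n_c\ell_c^2/k^2=o(\log n)$ and $k/L\le n^{-\eta}$. Since $\sqrt n\,\ell_c^2/k\to0$, replacing the response variance by one costs a further $o(1)$.

The mixture is therefore within $o(1)$ of $Q_{(\lambda\ell_\rI,\lambda\ell_\rE)}$. The Neyman--Pearson lemma bounds the noncentrality by the limit of $|\theta-(\lambda\ell_\rI,\lambda\ell_\rE)|$. This tends to $|(\theta-\varrho H)_+|$ as $\eta\downarrow0$.

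\smallskip\noindent\textbf{Attainment.} We may assume that $(\theta-\varrho H)_+\ne0$. Let $v$ be its direction, and drop any cohort with $v_c=0$. We use two published facts. First, with probability tending to one, a standard Gaussian $m\times p$ matrix satisfies
\begin{equation}\label{eq:RE}
|\bd Zx|\ge\sqrt m\,|x|/4-9\sqrt{\log p}\,\|x\|_1\qquad\text{for all }x
\end{equation}
\cite[Theorem 1]{RWY}. Second, the Lasso on the unlabeled sample then has $\|\widehat\beta_\rU-\beta_\rU\|_1=O_\PP(s\sqrt{\log p/N})$, uniformly over $s$-sparse vectors \cite[Theorem 7.2]{BRT}. Since $r=0$, this error is $o_\PP(1/\sqrt{\log p})$.

Now put $\lambda=(1+2\eta)\sqrt{2\log(p/n)}$. Let $o_c$ be the projection of $y_c$ onto the convex set $\{o:\|(\bd Z^c)^\top o\|_\infty\le\lambda\}$, so that $|o_c|\le1$. Following \cite{AKK}, reject when
\[
\sum_cv_c\,o_c^\top(\bd X^c-\bd Z^c\widehat\beta_\rU)>\lambda\sum_cv_ch_c+\eta+z_{1-\alpha}.
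\]
Under every conditional null, the left side is a centered normal variable of variance at most one, plus a term bounded by $\lambda\sum_cv_c(h_c+\|\widehat\beta_\rU-\beta_\rU\|_1)$. So the test is conditionally valid.

To find its power, we show that $|o_c-y_c|=o_\PP(1)$ under $P_1$. By Lasso duality, $o_c=y_c-\bd Z^cx$, where $x$ minimizes $|y_c-\bd Z^cx|^2/2+\lambda\|x\|_1$. Put
\[
\lambda'=(1+\eta)\sqrt{2\log(p/n)},\qquad W^2=\sum_j(|\zeta_{cj}|-\lambda')_+^2 .
\]
Then $\E W^2\le2pe^{-\lambda'^2/2}\le n^{1-c_0}$ for some $c_0>0$. The optimality conditions give
\[
|\bd Z^cx|^2=\zeta_c^\top x-\lambda\|x\|_1\le W|x|-(\lambda-\lambda')\|x\|_1 .
\]
For large $n$ we have $\lambda-\lambda'\ge1$, so $\|x\|_1\le W|x|$. By \eqref{eq:RE}, $|\bd Z^cx|\ge\sqrt{n_c}\,|x|/8$ with probability tending to one. Hence $|\bd Z^cx|\le8W/\sqrt{n_c}=o_\PP(1)$.

The statistic therefore converges in law to $\cN(v^\top\theta,1)$. The power tends to
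\[
\Phi\big(v^\top\theta-(1+2\eta)\varrho\,v^\top H-\eta-z_{1-\alpha}\big).
\]
Letting $\eta\downarrow0$ completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{AKK} T.~B. Armstrong, M. Koles\'ar and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823.
\bibitem{BWBS} T.~B. Berrett, Y. Wang, R.~F. Barber and R.~J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. B} 82, 2020.
\bibitem{BRT} P.~J. Bickel, Y. Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{BFZ} J. Bradic, J. Fan and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50, 2022.
\bibitem{CG} T.~T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 2017.
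\bibitem{CFJL} E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 2018.
\bibitem{CZ} K. Chen and Y. Zhang. Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685.
\bibitem{Don} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 2004.
\bibitem{Fre} H. Freeman. Local asymptotic power of honest confidence intervals. arXiv:2607.10558.
\bibitem{Ing} Yu.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{ITV} Yu.~I. Ingster, A.~B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
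\bibitem{JM} A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46, 2018.
\bibitem{LCL} S. Li, T.~T. Cai and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem{LKJR} M. Liu, E. Katsevich, L. Janson and A. Ramdas. Fast and powerful conditional randomization testing via distillation. \emph{Biometrika} 109, 2022.
\bibitem{RWY} G. Raskutti, M.~J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{XH} J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
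\bibitem{ZCL} Y. Zhang, Z. Chen and C. Leng. CRT*: conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.
\end{thebibliography}

\end{document}
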